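\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[The field of the atoms in the Littlewood--Offord problem]
{The field generated by the atoms and the maximal probability
in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent copies of a non-degenerate random
variable $X$ with finitely many values. Let $a$ be a unit vector whose
logarithmic least common denominator is at least $D$, the parameter $L$
of the denominator satisfying $L^2\,\mathbf P(X_1\ne X_2)>1$. The atoms
of $\sum a_jX_j$ are then known to be $O(1/D)$. We show that this order
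is attained for lattice distributions only, and that the worst case over
all $n$ and $a$ depends on the field generated by the ratios of
differences of values of $X$. If this field has finite degree $d$, the
exact order as $D\to\infty$ is $D^{-1}(\log D)^{-(d-1)/2}$. If it has
transcendence degree $k\ge1$, the atoms are at most
$D^{-1}\exp(-c\,(\log D)^{k/(k+1)}(\log\log D)^{1/(k+1)})$ for large $D$.
For the uniform distribution on $k+2$ Baire generic points, the last
bound is sharp along a sequence of values of $D$, up to a factor
depending on $k$ in the exponent.
\end{abstract}

\keywords{concentration functions, the Littlewood--Offord problem,
least common denominator, number fields, sums of dilates}

\subjclass{Primary 60G50; secondary 60E15, 11B30, 11J13}

\maketitle

\section{Introduction}

Consider independent random variables $X,X_1,\ldots,X_n$ with a common
non-degenerate distribution $F$. For $a=(a_1,\ldots,a_n)\in\mathbf R^n$,
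let $F_a$ be the distribution of $S_a=\sum_{j=1}^na_jX_j$. The
Littlewood--Offord problem asks for bounds on the concentration function
$$
Q(F_a,\lambda)=\sup_{x\in\mathbf R}F_a\{[x,x+\lambda]\},\qquad\lambda\ge0.
$$
Such bounds are usually expressed through the arithmetic of the weights
$a_j$. Our subject is the way in which the best bound of this kind for
the maximal probability $Q(F_a,0)$ depends on the arithmetic of the
values of~$X$.

Let $G$ be the distribution of $\widetilde X=X_1-X_2$, and put
$$
P=\mathbf P(\widetilde X\ne0),\qquad
M(\tau)=\mathbf E\min\{\widetilde X^2/\tau^2,1\},\quad\tau>0.
$$
The letter $c$ stands for positive absolute constants, and $c(\cdot)$ for
positive quantities depending only on the arguments shown. Both may
change from one occurrence to the next. The relation $A\ll B$ means
$A\le cB$, and $A\asymp B$ means $A\ll B\ll A$. Subscripts list the
parameters on which the constants may depend. The Euclidean and maximum
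norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\dist$ is the
Euclidean distance.

Rudelson and Vershynin \cite{RV08,RV09} measured the arithmetic structure
of $a$ by its least common denominator; see also Friedland and Sodin
\cite{FS}. We use the logarithmic denominator of Vershynin \cite{V} in
the form given to it by Eliseeva, G\"otze and Zaitsev \cite{EGZ}. Fix
$L>0$, put
$$
f_L(t)=\begin{cases}t/6,&0<t<eL,\\ L\sqrt{\log(t/L)},&t\ge eL,\end{cases}
$$
and, for $\|a\|=1$, let
$$
D^*(a)=\inf\{t>0:\dist(ta,\mathbf Z^n)<f_L(t)\}.
$$
The following refinement of Vershynin's inequality is proved
in~\cite{EGZ}.

\begin{proposition}\label{pEGZ}
Let $\|a\|=1$. If $L^2\ge1/M(\tau)$, then
\begin{equation}\label{egz1}
Q\Big(F_a,\frac{\tau}{D^*(a)}\Big)\ll\frac1{D^*(a)\sqrt{M(\tau)}}.
\end{equation}
If $L^2>1/P$, then
\begin{equation}\label{egz2}
Q(F_a,0)\ll\frac1{D^*(a)\sqrt P}.
\end{equation}
\end{proposition}

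For fixed $\tau$ and any fixed $F$ with finite variance, Chebyshev's
inequality shows that the order $1/D^*(a)$ in \eqref{egz1} cannot be
improved. For \eqref{egz2}, optimality is verified in \cite{EGZ} for
Bernoulli distributions. For which other distributions is \eqref{egz2}
sharp, and what replaces it when it is not? In other words, we ask for
the behavior, as $D\to\infty$ with $F$ and $L$ fixed, of
$$
\mathcal Q(F,D)=\sup\big\{Q(F_a,0):\ n\ge1,\ a\in\mathbf R^n,\
\|a\|=1,\ D^*(a)\ge D\big\}.
$$

We have not found this question in the literature. The later bounds of
\cite{EGZ2,GZ} involve $F$ through the sizes of $|\widetilde X|$, and so
do not separate lattice distributions from the others. The same is true
of the inverse theorems of Nguyen and Vu \cite{NV}. The randomized
denominator of Livshyts, Tikhomirov and Vershynin \cite{LTV} does depend
on $F$, but it replaces $D^*(a)$ by a different quantity.

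For a discrete distribution $F$, let $\mathbf K_F\subset\mathbf R$ be the
field generated over $\mathbf Q$ by the ratios of non-zero atoms of $G$.
Like $\mathcal Q(F,D)$, it is invariant under invertible affine
transformations of $X$. If $0$ and $1$ are atoms of $F$, it is simply the
field generated by the atoms. Our first main result settles the question
for finitely many algebraic atoms.

\begin{theorem}\label{t1}
Let $F$ have finite support, let $d=[\mathbf K_F:\mathbf Q]<\infty$, and
let $L^2>1/P$. Then, for $D\ge c(F,L)$,
\begin{equation}\label{main1}
\mathcal Q(F,D)\asymp_{F,L}\frac1{D\,(\log D)^{(d-1)/2}}.
\end{equation}
The upper bound holds for every discrete $F$ with $L^2>1/P$ and every
positive integer $d\le[\mathbf K_F:\mathbf Q]$, the constants then
depending on $d$ as well.
\end{theorem}

A finitely supported $F$ is a lattice distribution exactly when
$\mathbf K_F=\mathbf Q$. Taking $d=1$ in this case and $d=2$ otherwise,
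we obtain the answer to the first half of the question.

\begin{corollary}
Let $F$ have finite support and $L^2>1/P$. Then
$\limsup_{D\to\infty}D\,\mathcal Q(F,D)>0$ if and only if $F$ is a
lattice distribution.
\end{corollary}

As an example, let $X$ be uniform on $\{0,1,2^{1/d}\}$, $d\ge2$. For
equal weights we have $D^*(a)\asymp\sqrt n$, and $Q(F_a,0)\asymp1/n$ is
the largest trinomial probability. This suggests the order $D^{-2}$ for
every $d$. Theorem~\ref{t1} shows that equal weights are very far from
the worst case, and that the worst case distinguishes all values of $d$.
It is attained, in order, by repeating an integral basis of
$\mathbf K_F$ many times.

Our second main result concerns transcendental atoms. For $k\ge1$, put
$$
\Delta_k(D)=(\log D)^{k/(k+1)}(\log\log D)^{1/(k+1)}.
$$

\begin{theorem}\label{t2}
Let $F$ be discrete, let $\mathbf K_F$ have transcendence degree at least
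$k\ge1$, and let $L^2>1/P$. Then, for $D\ge c(F,L,k)$,
\begin{equation}\label{main2}
\mathcal Q(F,D)\le\frac1D\,\exp\Big(-\frac{\Delta_k(D)}{100}\Big).
\end{equation}
\end{theorem}

For instance, if $X$ takes the values $0,1,\pi$, then \eqref{egz2} is
improved by the factor $\exp(-c\sqrt{\log D\,\log\log D})$. No
Diophantine assumption on the atoms is needed. The next theorem shows
that the function $\Delta_k$, including its iterated logarithm, cannot be
replaced in Theorem~\ref{t2} by one of larger order.

\begin{theorem}\label{t3}
Fix $k\ge1$ and $L>0$. For $\theta\in\mathbf R^k$, let $F^{(\theta)}$
give mass $1/(k+2)$ to each of the points $0,1,\theta_1,\ldots,\theta_k$.

{\rm(i)} For Lebesgue almost all $\theta$, we have
$\mathcal Q(F^{(\theta)},D)\ge D^{-1-o(1)}$ as $D\to\infty$.

{\rm(ii)} For all $\theta$ in a dense $G_\delta$ subset of $\mathbf R^k$,
there are arbitrarily large $D$ with
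\begin{equation}\label{main3}
\mathcal Q(F^{(\theta)},D)\ge\frac1D\,\exp\big(-c(k)\,\Delta_k(D)\big).
\end{equation}
\end{theorem}

The vectors $\theta$ with algebraically independent coordinates form a
dense $G_\delta$ set of full measure, so Theorem~\ref{t2} applies to
typical $\theta$ in both senses when $L^2>1/P$. The transcendental case
is nevertheless less complete than the algebraic one. We do not know
whether \eqref{main3} holds for almost all $\theta$, or for a prescribed
number such as~$\pi$.

The gain is not caused by the logarithm in $f_L$. It also occurs under
the condition of Rudelson and Vershynin \cite{RV09}.

\begin{theorem}\label{t4}
Let $F$ be discrete and let $d\le[\mathbf K_F:\mathbf Q]$ be a positive
integer. Let $\|a\|=1$, $0<\gamma<1$, $\alpha\ge1$, and
$$
\dist(ta,\mathbf Z^n)\ge\min\{\gamma t,\alpha\}\quad\text{for }0<t\le D.
$$
If $\log(\gamma D/\alpha)\ge(\log\alpha)^8$, then
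\begin{equation}\label{main4}
Q(F_a,0)\ll_{F,d}\frac1{\gamma D\,\alpha^{d-1}}
+\exp\big(-c(F,d)\,\alpha^2\big).
\end{equation}
\end{theorem}

The bound that follows from \cite{RV09} and from its refinement
\cite{EZ} is \eqref{main4} with $d=1$. When $\alpha$ has order $\sqrt n$,
as is common for random matrices, Theorem~\ref{t4} reduces the first term
by a factor of order $n^{(d-1)/2}$.

Our upper bounds start from the method of Hal\'asz \cite{H}, in which a
level set of the characteristic function is compared with its sumsets. We
take these sets in the Bohr compactification of $\mathbf R$, where
multiplication by an atom preserves Haar measure. The denominator bounds
the measure of a long sum of dilates of a level set from above. The main
work, done in Lemmas~\ref{lalg} and~\ref{ltr}, is to bound the same
measure from below.

The closest earlier results known to us concern sums of dilates of finite
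sets. Conlon and Lim \cite{CL} proved that
$|A+\theta\cdot A|\ge e^{c\sqrt{\log|A|}}|A|$ for finite
$A\subset\mathbf R$ and transcendental $\theta$, matching an example of
Konyagin and {\L}aba \cite{KL}. From \cite{CL} we borrow the observation
that coordinate compressions, performed in order, commute with the shift
representing multiplication by $\theta$. The monomial weights used for
Theorem~\ref{t3} are modelled on~\cite{KL}.

\section{Proofs}

We identify $\mathbf T=\mathbf R/\mathbf Z$ with $[-1/2,1/2]$, so that
$|u|$ is the distance from $u\in\mathbf T$ to zero, and write
$\chi(u)=\exp(2\pi\sqrt{-1}\,u)$. For a positive integer $J$, the set
$JA$ is the $J$-fold sumset $A+\cdots+A$. Dilates are written with a dot.
We will use three known results.

The Raikov--Kneser inequality \cite{K} states that the Lebesgue measures
of non-empty compact sets $A,B\subset\mathbf T$ satisfy
\begin{equation}\label{kneser}
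|A+B|\ge\min\{1,|A|+|B|\}.
\end{equation}

The theorem of Sanders \cite[Theorem 1.1]{S} implies the following. If
$A\subset\mathbf R$ is finite and non-empty and $|A+A|\le K|A|$, then
$2A-2A$ contains a proper progression
$\{\sum_{i=1}^ml_iy_i:l_i\in\mathbf Z,\ |l_i|\le H_i\}$ with
$m\ll\log^6(2K)$ and with at least $\exp(-c\log^7(2K))\,|A|$ elements.

The theorem of Kleinbock and Margulis \cite[Theorem A]{KM} implies the
following. If $1,g_1,\ldots,g_m$ are linearly independent real
polynomials on $\mathbf R^k$ and $g=(g_1,\ldots,g_m)$, then, for almost
all $\theta$ and every $\varepsilon>0$,
\begin{equation}\label{km}
\inf_{q=1,2,\ldots}q^{1/m+\varepsilon}\dist(q\,g(\theta),\mathbf Z^m)>0.
\end{equation}

Let $\mathbf B$ be the compact group of all homomorphisms
$t:\mathbf R\to\mathbf T$, continuous or not, and let $\mu$ be its Haar
probability measure. Its characters are $t\mapsto\chi(t(y))$,
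$y\in\mathbf R$. For real $x\ne0$, the formula $(x\cdot t)(y)=t(xy)$
defines an automorphism of $\mathbf B$, which preserves $\mu$. We regard
a real number $s$ as the element $y\mapsto sy\bmod1$ of $\mathbf B$.
Then $x\cdot s=xs$.

If $y_1,\ldots,y_m$ are linearly independent over $\mathbf Q$, the map
$t\mapsto(t(y_1),\ldots,t(y_m))$ is a measure-preserving homomorphism
onto $\mathbf T^m$. The preimage of a non-empty compact set under such a
map will be called a \emph{cylinder}. The numbers $y_i$ may be replaced
by any linearly independent numbers whose integer span contains them.
Hence sums and dilates of cylinders are cylinders, and so is the sum of a
cylinder and a compact real interval. Once the $y_i$ are chosen, we
identify a cylinder with its image in $\mathbf T^m$.

To symmetrize a compact set $A\subset\mathbf T^m$ in the $i$th
coordinate, replace each non-empty fibre of $A$ in that direction by the
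closed arc of the same measure centered at zero. Let $A^*$ be obtained by
symmetrizing in the coordinates $1,\ldots,m$ in turn. The following
properties are standard.

\begin{lemma}\label{lsym}
Let $A,B\subset\mathbf T^m$ be non-empty and compact. Then $A^*$ is
compact, $|A^*|=|A|$, and $A^*+B^*\subset(A+B)^*$. The projection of
$A^*$ on each coordinate circle has measure at most that of the
corresponding projection of $A$. Finally, $A^*$ is monotone: if
$t\in A^*$ and $|t_i'|\le|t_i|$ for all $i$, then $t'\in A^*$.
\end{lemma}

\emph{Proof.} Consider one symmetrization, in the $i$th coordinate. It
preserves inclusions and measure. It preserves compactness, since the
measure of a fibre of a compact set is upper semicontinuous. The
inclusion for sums follows by applying \eqref{kneser} to each pair of
fibres. The projections on the other coordinates are unchanged, and the
$i$th projection becomes an arc whose length is the largest measure of a
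fibre. The set becomes monotone in the $i$th coordinate. Monotonicity in
any other coordinate is retained, because nested fibres are replaced by
nested arcs. It remains to iterate. $\square$
\medskip

In the next two lemmas, $\mathcal X$ is a finite set of non-zero real
numbers containing $1$, and $W$ is a cylinder with $0\in W=-W$ and
$\mu(W)>0$. We put
\begin{equation}\label{V}
V=\sum_{x\in\mathcal X}x\cdot W,\qquad\Lambda=\log\frac1{\mu(W)}.
\end{equation}

\begin{lemma}\label{lalg}
Let $1\le d\le[\mathbf Q(\mathcal X):\mathbf Q]$ be an integer. There is
an integer $J_0=J_0(\mathcal X,d)$ such that, if $J\ge J_0$ and
$\Lambda\ge(\log J)^8$, then
$$
\mu(JV)\ge J^d\mu(W).
$$
\end{lemma}

\emph{Proof.} Put $K=J^d$ and suppose that $\mu(JV)<K\mu(W)$, with $J$
large. We first find one character that is almost constant on a large
part of $W$. The use of high convolution powers for this purpose goes
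back to Schoen and to Green and Ruzsa; see \cite[Section 7]{S}.

Let $\xi,\xi'$ be independent and uniform on $W$, and let
$\varphi(y)=|\mathbf E\,\chi(\xi(y))|^2$. The sum of $J$ independent
copies of $\xi$ lies in $JV$. By Parseval's identity and the
Cauchy--Schwarz inequality,
$$
\sum_{y\in\mathbf R}\varphi(y)=e^\Lambda,\qquad
\sum_{y\in\mathbf R}\varphi(y)^J\ge\frac1{\mu(JV)}\ge\frac{e^\Lambda}K.
$$
Hence the finite set $A=\{y:\varphi(y)\ge31/32\}$ satisfies
$$
|A|\ge e^\Lambda\big(K^{-1}-(31/32)^{J-1}\big)\ge e^\Lambda/(2K).
$$
Since $2(1-\varphi(y))=\mathbf E\,|1-\chi(\xi(y)-\xi'(y))|^2$, the
function $\sqrt{1-\varphi}$ is even and subadditive. Therefore
$\varphi\ge1/2$ on $2A-2A$, and
$$
|A+A|\le|2A-2A|\le2e^\Lambda\le4K|A|.
$$
By Sanders' theorem, $2A-2A$ contains a proper progression of rank
$\ll_d(\log J)^6$ with at least $e^{\Lambda/2}$ elements. Its longest
side gives a number $y\ne0$ and an integer $H$ such that
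\begin{equation}\label{long}
\varphi(ly)\ge1/2\quad\text{for all integers }|l|\le H,\qquad
\log H\gg_d(\log J)^2.
\end{equation}
The Fej\'er kernel $\sum_{|l|<H}(1-|l|/H)\chi(lu)$ is at most $H$, and is
at most $H/4$ for $|u|>1/H$. By \eqref{long}, its mean at
$u=\xi(y)-\xi'(y)$ is at least $H/2$. Thus
$\mathbf P(|\xi(y)-\xi'(y)|\le1/H)\ge1/4$. Consequently, for some
$u'\in\mathbf T$, the set $W'=\{t\in W:|t(y)-u'|\le1/H\}$ has measure at
least $\mu(W)/4$.

Next we produce $d$ independent characters by Ruzsa's covering argument.
Let $x\in\mathcal X$. Since $x\cdot(W-W)+W'\subset3V\subset JV$, a
maximal family of disjoint sets $z+W'$ with $z\in x\cdot(W-W)$ has at
most $4K$ members. Hence $x\cdot(W-W)$ is covered by $4K$ translates of
$W'-W'$. Both $W$ and $W'-W'$ are subsets of $W-W$. By induction, if
$\omega$ is a product of $q\ge1$ elements of $\mathcal X$, then
$\omega\cdot W$ is covered by $(4K)^q$ translates of $W'-W'$. On $W'-W'$
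we have $|t(y)|\le2/H$, so
\begin{equation}\label{proj}
\big|\{t(\omega y):t\in W\}\big|\le4\,(4K)^q/H.
\end{equation}
Such products span the ring $\mathbf Q[\mathcal X]$, which either has
infinite dimension over $\mathbf Q$ or equals $\mathbf Q(\mathcal X)$.
Fix linearly independent products $\omega_1,\ldots,\omega_d$, depending
only on $\mathcal X$ and $d$. By \eqref{long}, for each of them the
right-hand side of \eqref{proj} is at most $1/J$.

Extend $\omega_1y,\ldots,\omega_dy$ to a basis of a finite-dimensional
rational space containing the numbers that define $W$, and divide this
basis by a suitable positive integer $h$. This represents $W$ as a subset
of $\mathbf T^m$ with coordinates $t_i=t(y_i)$, where $hy_i=\omega_iy$
for $i\le d$. The map $u\mapsto hu$ preserves measure on $\mathbf T$, so
the first $d$ projections of $W$ have measure at most $1/J$. By
Lemma~\ref{lsym}, $|t_i|\le1/(2J)$ for $t\in W^*$ and $i\le d$. By
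monotonicity, $JW^*$ contains all the points
$$
(Jt_1,\ldots,Jt_d,t_{d+1},\ldots,t_m),\qquad t\in W^*,
$$
and they fill a set of measure $J^d\mu(W)$. Hence
$\mu(JV)\ge\mu(JW)\ge|JW^*|\ge K\mu(W)$, a contradiction. $\square$

\begin{lemma}\label{ltr}
Let $\mathcal X$ contain algebraically independent numbers
$\theta_1,\ldots,\theta_k$, $k\ge1$. If $J\ge8$ and $\Lambda\ge\log J$,
then
$$
\log\frac{\mu(JV)}{\mu(W)}\ge\frac1{12}\,\Lambda^{k/(k+1)}(\log J)^{1/(k+1)}.
$$
\end{lemma}

\emph{Proof.} Denote the left-hand side by $\kappa$. We will write
$\Lambda$ as the sum of a non-negative function on several copies of
$\mathbf Z^k$, show that this function has small gradient and few large
values, and apply an isoperimetric inequality.

The numbers defining $W$ span a finite-dimensional space over
$\mathbf Q(\theta_1,\ldots,\theta_k)$. Clearing denominators, choose a
basis $b_1,\ldots,b_h$ of it such that these numbers are integer
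combinations of the numbers
$\theta^\nu b_l=\theta_1^{\nu_1}\cdots\theta_k^{\nu_k}b_l$. The latter
are linearly independent over $\mathbf Q$. We use the coordinates
$$
t_i=t(\theta^\nu b_l),\qquad i=(\nu,l)\in I=\mathbf Z^k\times\{1,\ldots,h\},
$$
ordered lexicographically. Write $i+e_j=(\nu+e_j,l)$, where $e_j$ is the
$j$th unit vector. Then $(\theta_j\cdot t)_i=t_{i+e_j}$.

Take a finite set $I_0\subset I$ containing all coordinates on which $W$
or some $\theta_j\cdot W$ depends, and work in $\mathbf T^{I_0}$.
Symmetrization in a coordinate on which a set does not depend has no
effect, and shifts preserve the order of $I$. Therefore
$(\theta_j\cdot W)^*=\theta_j\cdot W^*$. By Lemma~\ref{lsym}, each of the
sets
\begin{equation}\label{sets}
W^*+\theta_j\cdot W^*,\qquad 2W^*,\qquad JW^*
\end{equation}
has measure at most $\mu(JV)=e^{\kappa-\Lambda}$.

For a probability density $f$ on $\mathbf T$, put
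$\Ent f=\int f\log f\ge0$. This functional is convex and translation
invariant, so $\Ent(f*f')\le\min\{\Ent f,\Ent f'\}$. For an absolutely
continuous random element $\zeta$ of $\mathbf T^{I_0}$, let
$f_{\zeta,i}$ be the conditional density of $\zeta_i$ given the preceding
coordinates, and put $\delta_i(\zeta)=\mathbf E\Ent f_{\zeta,i}$. By the
chain rule, $\sum_i\delta_i(\zeta)$ is the relative entropy of $\zeta$
with respect to Haar measure. Jensen's inequality thus gives
\begin{equation}\label{supp}
\sum_i\delta_i(\zeta)\ge\Lambda-\kappa
\quad\text{if $\zeta$ takes values in one of the sets \eqref{sets}.}
\end{equation}
For independent $\zeta,\zeta'$, the density $f_{\zeta+\zeta',i}$ is a
conditional expectation of $f_{\zeta,i}*f_{\zeta',i}$. Hence
\begin{equation}\label{conv}
\delta_i(\zeta+\zeta')\le\mathbf E\Ent(f_{\zeta,i}*f_{\zeta',i})
\le\min\{\delta_i(\zeta),\delta_i(\zeta')\}.
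\end{equation}

Let $\xi,\xi'$ be independent and uniform on $W^*$. Put
$\delta_i=\delta_i(\xi)$ for $i\in I_0$ and $\delta_i=0$ otherwise. Then
$\sum_i\delta_i=\Lambda$ and
$\delta_i(\theta_j\cdot\xi')=\delta_{i+e_j}$. Applying \eqref{supp} and
\eqref{conv} to $\xi+\theta_j\cdot\xi'$, we get
$\sum_i\min\{\delta_i,\delta_{i+e_j}\}\ge\Lambda-\kappa$, that is,
\begin{equation}\label{grad}
\sum_{i\in I}|\delta_{i+e_j}-\delta_i|\le2\kappa,\qquad j=1,\ldots,k.
\end{equation}

We now prove that
\begin{equation}\label{trunc}
\sum_{i\in I}\min\{\delta_i,\log J\}\le6\kappa,
\end{equation}
using a truncated form of the Knothe--Rosenblatt triangular map. Fix $i$
and the coordinates of $\xi$ preceding $\xi_i$. Since $W^*$ is monotone,
the density $f=f_{\xi,i}$ is bounded, even, and non-increasing on
$[0,1/2]$. Thus $\Phi(u)=\int_0^uf$ is concave on $[0,1/2]$, and
$\Phi(1/2)=1/2$. Let $\psi$ be the odd function equal to
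$\min\{Ju,\Phi(u)\}$ on $[0,1/2]$. Let $u_0\ge0$ be the largest solution
of $\Phi(u)=Ju$. Almost everywhere, $\psi'=J$ for $|u|<u_0$ and
$\psi'=f$ for $|u|>u_0$. Put
$$
p=\int_{|u|\le u_0}f,\qquad
g=\int f\log\psi'=p\log J+\int_{|u|>u_0}f\log f.
$$
Write $f=pf_0+(1-p)f_1$, where $f_0$ and $f_1$ are the normalized
restrictions of $f$ to $|u|\le u_0$ and $|u|>u_0$; terms of zero weight
are omitted. Since $-(1-p)\log(1-p)\le p$ and $\log J\ge2$,
$$
0\le(1-p)\Ent f_1=g-p\log J-(1-p)\log(1-p)\le g-\tfrac12\,p\log J.
$$
Together with convexity, this gives, for every density $f'$,
\begin{equation}\label{pg}
p\log J\le2g,\qquad\Ent(f*f')\le p\Ent f'+g.
\end{equation}
Let $p_i$ and $g_i$ be the expectations of $p$ and $g$ over the
preceding coordinates.

Define $\zeta_i=\psi(\xi_i)$, with $\psi$ depending on $i$ and on the
preceding coordinates as above. Then $|\zeta_i|\le J|\xi_i|$. By
monotonicity, the point with coordinates $\zeta_i/J$ lies in $W^*$, so
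$\zeta\in JW^*$. The function $\psi$ is strictly increasing on the
interval where $f>0$. By induction on $i$, the coordinates of $\xi$ and
of $\zeta$ preceding $i$ determine each other almost surely. A change of
variables gives $\Ent f_{\zeta,i}=\int f\log(f/\psi')=\Ent f-g$. Hence
$\delta_i(\zeta)=\delta_i-g_i$, and \eqref{supp} yields
$\sum_ig_i\le\kappa$.

Put $\varepsilon_i=\delta_i-\delta_i(\xi+\xi')$. By \eqref{supp} and
\eqref{conv}, $\varepsilon_i\ge0$ and $\sum_i\varepsilon_i\le\kappa$.
By \eqref{conv}, \eqref{pg} and the independence of $\xi$ and $\xi'$,
$$
\delta_i-\varepsilon_i\le p_i\delta_i+g_i.
$$
If $p_i\le1/2$, this gives $\delta_i\le2\varepsilon_i+2g_i$. If
$p_i>1/2$, then $\log J\le4g_i$ by \eqref{pg}. In both cases
$\min\{\delta_i,\log J\}\le2\varepsilon_i+4g_i$, and \eqref{trunc}
follows.

Finally, every finite non-empty set $Z\subset I$ satisfies
\begin{equation}\label{iso}
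|Z|^{1-1/k}\le\frac1{2k}\sum_{j=1}^k\sum_{i\in I}
|\mathbf 1_Z(i+e_j)-\mathbf 1_Z(i)|.
\end{equation}
Indeed, for $h=1$ let $n_j$ be the number of lines in direction $e_j$
meeting $Z$. The inner sum is at least $2n_j$, and
$|Z|^{k-1}\le n_1\cdots n_k$ by the Loomis--Whitney inequality
\cite{LW}. So \eqref{iso} follows from the inequality of arithmetic and
geometric means. For $h>1$, add the inequalities for the non-empty
layers of~$Z$.

For $s\ge\log J$, the set $Z_s=\{i:\delta_i>s\}$ has at most
$6\kappa/\log J$ elements, by \eqref{trunc}. Thus $|Z_s|$ is at most
$(6\kappa/\log J)^{1/k}$ times the right-hand side of \eqref{iso} for
$Z=Z_s$. Integrating in $s$ and using \eqref{grad} and \eqref{trunc}, we
obtain
$$
\Lambda=\sum_i\min\{\delta_i,\log J\}+\int_{\log J}^\infty|Z_s|\,ds
\le6\kappa+\kappa\Big(\frac{6\kappa}{\log J}\Big)^{1/k}.
$$
Hence either $\kappa\ge\Lambda/12$ or
$\kappa\ge(\Lambda/2)^{k/(k+1)}(\frac16\log J)^{1/(k+1)}$. Since
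$\Lambda\ge\log J$, each alternative implies the assertion. $\square$
\medskip

\emph{Proof of the upper bound in Theorem\/ $\ref{t1}$ and of
Theorem\/ $\ref{t2}$.} Rescaling $X$, we may assume that $1$ is an atom
of $G$. Then $\mathbf K_F$ is generated by the atoms of $G$. Choose a
finite set $\mathcal X\ni1$ of non-zero atoms of $G$ such that
$P_0=G\{\mathcal X\}>L^{-2}$ and such that $\mathcal X$ satisfies the
hypothesis of Lemma~\ref{lalg} or of Lemma~\ref{ltr}, respectively. In
the case of Theorem~\ref{t1}, set $k=0$. Throughout this proof, $D$ is
sufficiently large, and implied constants may depend on $F,L,d,k$.

Let $\|a\|=1$ and $D^*(a)\ge D$. For $t\in\mathbf B$, put
$$
N(t)=\Big(\sum_{j=1}^n|t(a_j)|^2\Big)^{1/2},\qquad
\Psi(t)=\Big(\frac1{P_0}\sum_{x\in\mathcal X}G\{x\}\,N(x\cdot t)^2\Big)^{1/2}.
$$
These functions are even and subadditive. For $r>0$, the sets
$U_r=\{N\le r\}$ and $E_r=\{\Psi\le r\}$ are cylinders and symmetric
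neighborhoods of zero. With
$b=\sum_{x\in\mathcal X}(G\{x\}^{-1/2}+|x|+|x|^{-1})$, we have
\begin{equation}\label{incl}
\sum_{x\in\mathcal X}x\cdot E_r\subset U_{br}.
\end{equation}
Since $S_a$ is discrete, Fourier inversion on $\mathbf B$ gives
$$
Q(F_a,0)\le\int\prod_{j=1}^n\big|\mathbf E\,\chi(t(a_jX))\big|\,\mu(dt).
$$
The square of the $j$th factor is
$\mathbf E\cos(2\pi\,t(a_j\widetilde X))$. Using
$|z|\le\exp(-(1-|z|^2)/2)$ and $1-\cos2\pi u\ge8|u|^2$, $u\in\mathbf T$,
we get
\begin{equation}\label{level}
Q(F_a,0)\le\int e^{-4P_0\Psi^2}\,d\mu
=8P_0\int_0^\infty r\,e^{-4P_0r^2}\mu(E_r)\,dr.
\end{equation}

For real $s$, we have $N(s)=\dist(sa,\mathbf Z^n)$. So the definition of
$D^*(a)$ implies that
\begin{equation}\label{lcd}
|s|\le eL\exp(r^2/L^2)\quad\text{for all real }s\in U_r\text{ with }|s|<D.
\end{equation}
To turn this into a bound for Haar measure, let $E$ be a cylinder and
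$S>0$. Suppose that every real $s\in E-E$ with $|s|\le2S$ satisfies
$|s|\le\lambda$. For each $t\in\mathbf B$, the set
$\{s\in[-S,S]:t+s\in E\}$ has diameter at most $\lambda$, and it is
empty unless $t\in E+[-S,S]$. Integrating over $t$, we find that
\begin{equation}\label{pack}
2S\,\mu(E)\le\lambda\,\mu(E+[-S,S])\le\lambda.
\end{equation}

If $s\in E_r-E_r\subset E_{2r}$ is real, then $N(xs)\le2r$ for some
$x\in\mathcal X$. If also $|s|<D/b$, then $|s|\le ebL\,e^{4r^2/L^2}$ by
\eqref{lcd}. Hence
\begin{equation}\label{thick}
\mu(E_r)\ll S^{-1}e^{4r^2/L^2}\mu(E_r+[-S,S]),\qquad0<S\le D/(3b).
\end{equation}
Put $\eta=4(P_0-L^{-2})>0$ and $r_0=(\log D)^{(k+1)/(2k+4)}$. Taking
$S=D/(3b)$, we see that the part of \eqref{level} with $r>r_0$ is
$\ll D^{-1}\exp(-\eta r_0^2)$. This is of smaller order than the
right-hand side of \eqref{main1} or \eqref{main2}, respectively.

Now let $1\le r\le r_0$. Put
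$$
W=E_r+[-\sqrt D,\sqrt D],\qquad
J=\Big\lfloor\frac{L\sqrt{\log D}}{4br}\Big\rfloor,
$$
and define $V$ and $\Lambda$ by \eqref{V}. Uniformly in $r$, we have
\begin{equation}\label{Jsize}
(\log D)^{1/(2k+5)}\le J\le\log D.
\end{equation}
By \eqref{incl}, the set $JV$ is contained in
$E=U_{bJr}+[-bJ\sqrt D,bJ\sqrt D]$. A real $s\in E-E$ with $|s|\le D/2$
is a sum $s'+s''$ of real numbers with $s'\in U_{2bJr}$ and
$|s''|\le2bJ\sqrt D<D/2$. Since $2bJr\le\frac12L\sqrt{\log D}$, relation
\eqref{lcd} gives $|s'|\le eLD^{1/4}$. Thus $|s|\le3bJ\sqrt D$, and
\eqref{pack} with $S=D/4$ yields
\begin{equation}\label{JV}
\mu(JV)\le6bJ/\sqrt D.
\end{equation}
In particular, $\Lambda\ge\frac13\log D$. In view of \eqref{Jsize}, the
conditions on $J$ and $\Lambda$ in Lemmas~\ref{lalg} and~\ref{ltr} are
satisfied. Combining \eqref{JV} with \eqref{thick} for $S=\sqrt D$, we
arrive at
\begin{equation}\label{key}
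\mu(E_r)\ll e^{4r^2/L^2}\,\frac JD\,\frac{\mu(W)}{\mu(JV)}.
\end{equation}

In the case of Theorem~\ref{t1}, Lemma~\ref{lalg} and \eqref{key} give
$$
\mu(E_r)\ll\frac{e^{4r^2/L^2}}{D\,J^{d-1}}
\ll\frac{r^{d-1}e^{4r^2/L^2}}{D\,(\log D)^{(d-1)/2}}.
$$
In the case of Theorem~\ref{t2}, Lemma~\ref{ltr}, \eqref{Jsize} and the
inequality $3^k(2k+5)\le5^{k+1}$ give
$\log(\mu(JV)/\mu(W))\ge\Delta_k(D)/60$. Hence
$$
\mu(E_r)\ll e^{4r^2/L^2}\,\frac{\log D}D\,\exp\big(-\Delta_k(D)/60\big).
$$
Substitute these bounds into \eqref{level}, using $\mu(E_r)\le\mu(E_1)$
for $r<1$. The resulting integrals over $r$ are bounded, because
$\eta>0$. This proves the upper bound in \eqref{main1}. It also proves
\eqref{main2}, since for large $D$ the implied constant and the factor
$\log D$ are absorbed on replacing $60$ by $100$. $\square$
\medskip

\emph{Proof of Theorem\/ $\ref{t4}$.} Choose $\mathcal X$ as for
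Theorem~\ref{t1}, with no condition on $P_0$. Relations \eqref{incl},
\eqref{level} and \eqref{pack} remain valid. A real
$s\in U_{2\alpha/3}$ with $|s|\le D$ satisfies $|s|\le\alpha/\gamma$.
Hence $\mu(U_{\alpha/3})\le\alpha/(\gamma D)$ by \eqref{pack}.

Put $r_1=\alpha/(3bJ_0)$. If $r_1<1$, then \eqref{main4} is trivial.
Otherwise, for $1\le r\le r_1$, take $W=E_r$ and
$J=\lfloor\alpha/(3br)\rfloor$. Then $J_0\le J\le\alpha$ and
$JV\subset U_{\alpha/3}$, so
$\Lambda\ge\log(\gamma D/\alpha)\ge(\log J)^8$. Lemma~\ref{lalg} gives
$$
\mu(E_r)\le\frac{\alpha}{\gamma D\,J^d}
\ll_{F,d}\frac{r^d}{\gamma D\,\alpha^{d-1}}.
$$
It remains to apply \eqref{level}, with $\mu(E_r)\le\mu(E_1)$ for $r<1$
and $\mu(E_r)\le1$ for $r>r_1$. $\square$
\medskip

We turn to the lower bounds. The next lemma is an explicit form of
Perron's theorem \cite{Pe} that a basis of a real number field is badly
approximable. We use the convention $0^0=1$.

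\begin{lemma}\label{lper}
Let $\omega=(\omega_1,\ldots,\omega_m)$ be a basis over $\mathbf Q$ of a
subfield of $\mathbf R$. Suppose that
$\omega_i\omega_j=\sum_lc_{ijl}\,\omega_l$, where $c_{ijl}\in\mathbf Z$
and $\sum_l|c_{ijl}|\le B$. Then
\begin{equation}\label{dioph}
t\,\dist(t\omega,\mathbf Z^m)^w\ge\varkappa\quad
\text{for all }t\ge1/(2\|\omega\|_\infty),
\end{equation}
with $w=m-1$ and $1/\varkappa=(m+1)!\,B^{m+1}$.
\end{lemma}

\emph{Proof.} We have $\|\omega\|_\infty^2\le B\|\omega\|_\infty$, so
$\|\omega\|_\infty\le B$. For the indicated $t$, a point
$z\in\mathbf Z^m$ nearest to $t\omega$ can be chosen non-zero. Put
$\delta=\|t\omega-z\|_\infty$. Then $\delta\le tB$ and
$\delta\le\dist(t\omega,\mathbf Z^m)$. Let $\lambda$ be the
$\mathbf Q$-linear functional on the field with $\lambda(\omega_l)=z_l$.
Since $\lambda\ne0$, the bilinear form $\lambda(xy)$ is non-degenerate.
So the integer matrix $(\lambda(\omega_i\omega_j))$ has a non-zero
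determinant. Its entries differ by at most $B\delta$ from those of the
rank one matrix $(t\omega_i\omega_j)$. Expanding the determinant by
multilinearity in the columns, we get
$$
1\le m!\,\big((B\delta)^m+m\,tB^2(B\delta)^{m-1}\big)
\le(m+1)!\,B^{m+1}\,t\,\delta^{m-1}.\quad\square
$$

For $\omega\in\mathbf R^m\setminus\{0\}$ and a positive integer $s$, let
$a(\omega,s)\in\mathbf R^{ms}$ be the unit vector made of $s$ copies of
$\omega/(\sqrt s\,\|\omega\|)$.

\begin{lemma}\label{lrep}
Let $\omega\in\mathbf R^m\setminus\{0\}$ satisfy \eqref{dioph} with some
$w\ge0$ and $\varkappa>0$. Let $D\ge eL$, $R=f_L(D)$, and
\begin{equation}\label{s}
s=1+\Big\lfloor\Big(\frac{D\,(2R)^w}{\varkappa\,\|\omega\|}\Big)^{2/(w+1)}\Big\rfloor.
\end{equation}
Then $D^*(a)\ge D$ for every unit vector $a$ with
$\|a-a(\omega,s)\|\le R/D$.
\end{lemma}

\emph{Proof.} Let $0<u\le D$ and $t=u/(\sqrt s\,\|\omega\|)$. The
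distance from $u\,a(\omega,s)$ to $\mathbf Z^{ms}$ is
$\sqrt s\,\dist(t\omega,\mathbf Z^m)$. If $t<1/(2\|\omega\|_\infty)$, it
equals $u$. For the other $t$ it is at least $2R$, since otherwise
\eqref{dioph} and \eqref{s} would give
$\varkappa\le D(2R)^ws^{-(w+1)/2}/\|\omega\|<\varkappa$. The function
$f_L$ is increasing and $f_L(u)\le u/2$; in particular, $R/D\le1/2$.
Therefore
$$
\dist(ua,\mathbf Z^{ms})\ge\min\{u,2R\}-uR/D\ge\min\{u/2,R\}\ge f_L(u).
\quad\square
$$

We also need a lower bound for the largest atom. Suppose that there are
real numbers $y_1,\ldots,y_{m'}$ such that each product $x\omega_i$, with
$x$ in the support of $F$, is an integer combination of them with
coefficients bounded in absolute value by $H\ge1$. For $a=a(\omega,s)$,
we then have $\sqrt s\,\|\omega\|\,S_a=\sum_lZ_ly_l$, where $Z$ is a sum
of $ms$ independent random vectors in $\mathbf Z^{m'}\cap[-H,H]^{m'}$.
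Thus $\mathbf E\|Z-\mathbf EZ\|^2\le H^2mm's$. With probability at least
$1/2$, the vector $Z$ lies in a fixed cube of side $2H\sqrt{2mm's}$.
Counting the integer points of this cube, we obtain
\begin{equation}\label{count}
Q(F_a,0)\ge\tfrac12\big(4H\sqrt{mm's}\,\big)^{-m'}.
\end{equation}

\emph{Proof of the lower bound in Theorem\/ $\ref{t1}$.} After an affine
transformation, the support of $F$ lies in the ring of integers of
$\mathbf K_F$. Let $\omega$ be a basis of this ring over $\mathbf Z$.
Apply Lemmas~\ref{lper} and~\ref{lrep} with $m=d$ and $w=d-1$. The vector
$a=a(\omega,s)$ has $D^*(a)\ge D$, and
$s^{d/2}\ll_{F,L}D(\log D)^{(d-1)/2}$. Inequality \eqref{count} applies
with $m'=d$, $y_l=\omega_l$ and $H=c(F)$. It gives
$Q(F_a,0)\gg_Fs^{-d/2}$, as required. $\square$
\medskip

\emph{Proof of Theorem\/ $\ref{t3}$.} Let $\ell\ge3$ be an integer, and
put $m=\ell^k$ and $m'=(\ell+1)^k$. The coordinates of $\omega$ will be
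indexed by $\nu\in\{0,\ldots,\ell-1\}^k$, and the numbers $y_\nu$ by
$\nu\in\{0,\ldots,\ell\}^k$.

(i) Take $\omega_\nu=\theta^\nu$. Apply \eqref{km} to the $m-1$
non-constant monomials. For almost all $\theta$, all $\ell\ge3$ and all
positive integers $q$, it gives
$$
\dist(q\omega,\mathbf Z^m)\ge c(\theta,\ell)\,q^{-1/(m-2)}.
$$
Let $t\ge1/(2\|\omega\|_\infty)$ be real, let
$\delta=\dist(t\omega,\mathbf Z^m)$, and let $q$ be an integer nearest to
$t$. Since $\omega_0=1$, we have $|t-q|\le\delta$. If $q=0$, then
$\delta\ge t$. Otherwise $q\le2t$ and
$\dist(q\omega,\mathbf Z^m)\le(1+\|\omega\|)\,\delta$. Hence
\eqref{dioph} holds with $w=m-2$ and some $\varkappa=c(\theta,\ell)$.
Lemma~\ref{lrep} and \eqref{count}, with $y_\nu=\theta^\nu$ and $H=1$,
now give
$$
\limsup_{D\to\infty}\frac{-\log\mathcal Q(F^{(\theta)},D)}{\log D}
\le\frac{m'}{m-1}.
$$
The right-hand side tends to $1$ as $\ell\to\infty$.

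(ii) Let $p_1,\ldots,p_k$ be the first $k$ primes, and put
$\beta=(p_1^{1/\ell},\ldots,p_k^{1/\ell})$. By Besicovitch's theorem
\cite{B}, the $m$ numbers $\omega_\nu=\beta^\nu$ are linearly
independent over $\mathbf Q$. So they form a basis of
$\mathbf Q(\beta_1,\ldots,\beta_k)$, and Lemma~\ref{lper} applies with
$B=p_1\cdots p_k$. Define $D$ by $\log D=\ell^{k+1}\log\ell$, and define
$s$ by \eqref{s} with $w=m-1$. For $\ell\ge c(k,L)$, we have
$\log(2R)\le c(k)\log\ell$, and therefore
\begin{equation}\label{slog}
\frac m2\log s\le\log D+c(k)\,m\log\ell.
\end{equation}

Let $\rho\in\mathbf Q^k$, let $q$ be the least common denominator of its
coordinates, and put $H=q(1+\|\rho\|_\infty)$. Assume in addition that
$\ell\ge H$. For $\theta\in\mathbf R^k$, put
$\omega'_\nu=(\theta-\rho)^\nu$ and $a=a(\omega',s)$. By
Lemma~\ref{lrep} and continuity, $D^*(a)\ge D$ for all $\theta$ in some
open neighborhood $O_{\rho,\ell}$ of $\rho+\beta$. Since
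$$
\theta_j(\theta-\rho)^\nu=(\theta-\rho)^{\nu+e_j}+\rho_j(\theta-\rho)^\nu,
$$
inequality \eqref{count} applies to $F^{(\theta)}$ and $\omega'$ with
$y_\nu=(\theta-\rho)^\nu/q$. Using \eqref{slog} and
$m'/m\le1+2^k/\ell$, we obtain, for $\theta\in O_{\rho,\ell}$,
$$
-\log\mathcal Q(F^{(\theta)},D)\le\frac{m'}m\log D+c(k)\,m\log\ell
\le\log D+c(k)\,\ell^k\log\ell.
$$
As $\Delta_k(D)\ge\ell^k\log\ell$, this proves \eqref{main3} for the
chosen $D$.

We have $\rho+\beta\to\rho+(1,\ldots,1)$ as $\ell\to\infty$. Hence, for
each positive integer $\ell_0$, the union of the sets $O_{\rho,\ell}$
over all $\rho\in\mathbf Q^k$ and all admissible $\ell\ge\ell_0$ is open
and dense. By Baire's theorem, the intersection of these unions is a
dense $G_\delta$ set. At each of its points, \eqref{main3} holds for
arbitrarily large $D$. $\square$

\end{document}
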